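# Euler-Discretized Maximum Likelihood for the Partially Observed Logistic Diffusion Breaks Down at the Feigenbaum Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased methods for the maximum likelihood estimator (MLE) of a partially observed diffusion suppose that the maximizer of the Euler-discretized likelihood tends to the exact MLE as the step size $\Delta$ tends to zero. We ask whether this holds when a rate parameter $\alpha$ has no a priori upper bound, and we settle the question for the logistic diffusion of population ecology. It fails at every true parameter, once the sample is long enough: the discretized model asymptotically fits the data as well as a model with one free state per observation, and its maximizers diverge. If the search is limited to $\alpha\le R/\Delta$, then convergence holds at every true parameter if and only if $R\le r_\infty$, where $r_\infty\approx2.6924$ is the Feigenbaum point of the Ricker map. The threshold is therefore the onset of chaos, which lies beyond the stability limit $R=2$ of the scheme.

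## 1 Introduction

Let $p_\theta(y_{1:T})$, $\theta\in\Theta$, be the likelihood of a diffusion observed with noise at times $1,\dots,T$. Let $p^l_\theta(y_{1:T})$ be its Euler approximation with step $\Delta_l=2^{-l}$, and write $\theta_\star$ and $\theta_\star^l$ for the two maximizers. Awadelkarim, Jasra and Ruzayqat [2] estimate $\theta_\star$ without bias by randomizing the series $\sum_l(\theta_\star^l-\theta_\star^{l-1})$ in the manner of [17], and their approach is developed further in [1, 6]. The construction starts from the supposition

$$\theta_\star^l\to\theta_\star\qquad(l\to\infty).\tag{1.1}$$

On a compact parameter set, (1.1) follows from uniform convergence of the likelihoods and uniqueness of $\theta_\star$; see [15] for the related theory when the diffusion is observed without noise. The theory in [2] takes $\Theta$ bounded, but both of its examples have an unbounded rate parameter. This raises a question that we have not seen asked. Does (1.1) hold without a bound on the rate, and if not, how fast may the search region grow with $l$?

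We answer it for the logistic diffusion, which [2] fits to red kangaroo counts. When the rate is $r/\Delta_l$, the Euler scheme is a vanishing random perturbation of the Ricker map with parameter $r$. So every level contains a copy of the whole Ricker family, and refining the grid only moves that copy further out in $\Theta$. The issue is whether some member of this family explains the data better than the diffusion that generated them.

It has long been known that Euler's method can create chaos [19], and that a single real parameter of a chaotic formula can interpolate arbitrary data [16]. Creswell et al. [7] document spurious local optima caused by inaccurate ODE solvers; in their examples these disappear when the solver is refined. The closest theory is that of McGoff and Nobel [13]. They fit deterministic dynamical models by optimizing over the parameter and the initial state, and show that families of zero entropy separate signal from noise, while families of positive entropy can track the noise. Judd [10] describes the latter effect for state estimation. When the initial state is integrated out, however, chaos need not do any harm: the MLE is consistent for classical families of hyperbolic systems [12].

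In our problem both the initial state and the Brownian motion are integrated out, and the diffusion coefficient is bounded away from zero. Any overfitting must therefore be stored in the parameter, survive the noise, and be reached with sufficient probability from a random start. In the other direction, the zero-entropy theory does not apply directly, because one observes the $2^l$-th iterate of a perturbed map with $l\to\infty$.

Our results are the following.

1. The maximizers over rates $\alpha\le R/\Delta_l$ converge to the exact MLE whenever $R\le r_\infty$. This range includes unstable schemes.
2. For every $R>r_\infty$ there are true parameters at which they diverge. Without a cap they diverge at every true parameter.
3. By the choice of $\alpha$ alone, the Euler scheme can be made to follow any bounded path of length $T$ with probability at least $\exp\{-C\log^2(T+1)\}$.

Section 2 formulates the problem, Section 3 states the theorems, and Section 4 relates them to the examples of [2]. The proofs are in Appendix A.

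## 2 Problem Formulation

### 2.1 Model

The logarithm of the population size solves

$$dX_t=\alpha\big(1-e^{X_t-\kappa}\big)\,dt+\sigma\,dW_t,\qquad X_0\sim\mu,\tag{2.1}$$

where $\mu$ is a fixed non-degenerate Gaussian law and $X_0$ is independent of $W$. Given the path, the observations $Y_k$ are independent, with densities $g_\phi(X_k,\cdot)$ with respect to a $\sigma$-finite measure $dy$. The parameter is

$$\theta=(\alpha,\kappa,\sigma,\phi)\in\Theta=[\alpha_-,\infty)\times\mathsf K,\qquad \mathsf K=[\kappa_-,\kappa_+]\times[\sigma_-,\sigma_+]\times[\phi_-,\phi_+],$$

with $\alpha_-,\sigma_-,\phi_->0$. Only the rate $\alpha$ is unbounded, and $\mathsf K$ may be a single point. The likelihood is $p_\theta(y_{1:T})=\mathbb E_\theta\big[\prod_{k=1}^Tg_\phi(X_k,y_k)\big]$. We make two assumptions, which are verified for the kangaroo model in Section 4.2.

**(A1)** There are a constant $C$ and a function $L\ge0$ such that, for all arguments, $0<g_\phi(x,y)\le C$ and

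$$|\log g_\phi(x,y)-\log g_{\phi'}(x',y)|\le L(y)\big\{|x-x'|+(1+|x|)|\phi-\phi'|\big\},$$

$$\int\big\{L(y)+|\log g_\phi(0,y)|\big\}\,g_\phi(x,y)\,dy\le C(1+|x|+e^x).$$

**(A2)** If a probability measure $\nu$ on $\mathbb R$ is not a point mass, then $\int g_\phi(x,\cdot)\,\nu(dx)$ is not almost everywhere equal to any $g_{\phi'}(x',\cdot)$.

### 2.2 Time Discretization

Let $X^l$ be the Euler scheme for (2.1) with step $\Delta_l=2^{-l}$, and let $p^l_\theta$ be the resulting likelihood. With $u_n=X^l_{n\Delta_l}-\kappa$ and $r=\alpha\Delta_l$, the scheme reads

$$u_{n+1}=f_r(u_n)+\sigma\big(W_{(n+1)\Delta_l}-W_{n\Delta_l}\big),\qquad f_r(u)=u+r(1-e^u).\tag{2.2}$$

In the variable $z=e^u$, $f_r$ is the Ricker map $z\mapsto ze^{r(1-z)}$. Its fixed point loses stability at $r=2$. Define

$$r_\infty=\inf\{r>0:\ f_r\text{ has a periodic point whose period is not a power of }2\}.$$

Numerically, this is the accumulation point $2.6924\ldots$ of the period-doubling cascade [11]. We use only the definition, and we prove that $2<r_\infty<3$.

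For a *cap* $R>0$ put $\Theta_l(R)=\{\theta\in\Theta:\alpha\Delta_l\le R\}$. For large $l$ this set is compact and non-empty, and $p^l_\theta$ is continuous in $\theta$. We write $\theta_\star^l(R)$ for any maximizer of $p^l_\theta(Y_{1:T})$ on $\Theta_l(R)$, and $\alpha_\star^l(R)$ for its first coordinate.

## 3 Theoretical Results

The data are generated by the exact model at $\theta_0=(\alpha_0,\kappa_0,\sigma_0,\phi_0)\in\Theta$. We write $(X,Y)$ for a pair with the stationary law of $(X_k,Y_k)$. As in (1.1), $T$ is held fixed while $l\to\infty$.

**Theorem 3.1.** *Assume (A1-2). Let $0<R\le r_\infty$ and $\theta_0\in\Theta$. Almost surely, for all sufficiently large $T$, the exact likelihood attains its maximum on $\Theta$ and*

$$\lim_{l\to\infty}\max_{\Theta_l(R)}p^l_\theta(Y_{1:T})=\max_\Theta p_\theta(Y_{1:T}).$$

*Moreover, the sequence $\theta_\star^l(R)$ is bounded and all its limit points are exact MLEs. In particular, $\theta_\star^l(R)\to\theta_\star$ if the exact MLE is unique.*

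We say that the cap $R$ *fails at $\theta_0$* if there is $\gamma>0$ such that, almost surely, for every sufficiently large $T$ and then for every sufficiently large $l$,

$$\max_{\Theta_l(R)}\log p^l_\theta(Y_{1:T})\ge\max_\Theta\log p_\theta(Y_{1:T})+\gamma T\qquad\text{and}\qquad\alpha_\star^l(R)>r_\infty2^l.\tag{3.1}$$

**Theorem 3.2.** *Assume (A1-2).*

*(a) For every $\theta_0\in\Theta$, all sufficiently large caps fail at $\theta_0$. Almost surely,*

$$\liminf_{T\to\infty}\ \liminf_{l\to\infty}\ \frac1T\sup_\Theta\log p^l_\theta(Y_{1:T})\ \ge\ \mathbb E\Big[\sup_{x\in\mathbb R}\log g_{\phi_0}(x,Y)\Big].\tag{3.2}$$

*(b) Let $R>r_\infty$, and let $(\kappa_0,\sigma_0,\phi_0)\in\mathsf K$ satisfy $\kappa_0+\log3\le\kappa_+$. Then $R$ fails at $\theta_0$ for all sufficiently large $\alpha_0$.*

Thus, if $\kappa_+-\kappa_-\ge\log3$, a cap gives convergence at every true parameter exactly when $R\le r_\infty$. When $\phi$ is known, the right side of (3.2) is the largest value that any model for the hidden process could achieve.

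The two theorems also cover the uncapped problem. For large $T$, any sequence $\theta_\star^l$ of maximizers over all of $\Theta$ eventually lies outside $\Theta_l(r_\infty)$. Hence (1.1) is false and $\sum_l|\theta_\star^l-\theta_\star^{l-1}|=\infty$. The single-term estimator $(\theta_\star^l-\theta_\star^{l-1})/\mathbb P_L(l)$ of [2, Section 2.2] then has no expectation, whatever the level distribution $\mathbb P_L$.

The mechanism is the following interpolation property, which involves no data.

**Theorem 3.3.** *Fix $\kappa\in\mathbb R$ and $\sigma,A,\delta>0$. There are $R,C<\infty$ such that, for every $T$ and every $x_{1:T}\in[-A,A]^T$, one can choose rates $\alpha_l\le R/\Delta_l$ for which*

$$\liminf_{l\to\infty}\mathbb P\Big(\max_{1\le k\le T}|X^l_k-x_k|\le\delta\Big)\ge\exp\{-C\log^2(T+1)\}.$$

The effect differs from the divergence of Euler moments in [9], since here $p^l_\theta\to p_\theta$ locally uniformly in $\theta$. It is caused by explicit time stepping: the drift-implicit scheme needs no cap (Remark 1 in the Appendix).

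These results concern global maximizers. They do not say that a stochastic approximation started near $\theta_\star$ will find the spurious maxima, and they do not contradict the theorem of [2], which assumes $\Theta$ bounded. We do not estimate the level at which (3.1) sets in. Our construction uses cycles whose length is of order $T$, so we expect it to require $l$ at least of order $T$.

## 4 Examples

### 4.1 Ornstein-Uhlenbeck Process

The first example of [2], $dX_t=-\theta X_tdt+\sigma dW_t$, gives a linear comparison. For $l\ge1$ the unit-time Euler transition is Gaussian, with mean $(1-\theta\Delta_l)^{2^l}x$ and variance $\sigma^2\Delta_l\sum_{j<2^l}(1-\theta\Delta_l)^{2j}$. Therefore $p^l_\theta=p^l_{2/\Delta_l-\theta}$. At the stability limit $R=2$, each maximizer already has a spurious twin of equal likelihood. By Theorem 3.1, this linear picture predicts the wrong threshold for (2.1).

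### 4.2 Diffusion Model for Red Kangaroos

The population model of [2, Section 4.2] is (2.1) with $X=\log Z$, $\alpha=\theta_1$, $e^\kappa=\theta_1/\theta_2$, $\sigma=\theta_3$ and $\mu=\mathcal N(5,10^2)$. The scheme used there is (2.2) up to a linear rescaling of the state. We take unit observation times, as in the general framework of [2].

An observation $y=(y^1,y^2)$ consists of two conditionally independent negative binomial counts, with mean $e^x$ and dispersion $\phi=\theta_4$. The log-probability of a count $n$ is

$$\log\frac{\Gamma(n+\phi)}{\Gamma(\phi)\,n!}+\phi\log\phi+nx-(n+\phi)\log(\phi+e^x).$$

Its derivative in $x$ lies in $[-\phi,n]$, its derivative in $\phi$ is $O(1+n+|x|)$, and its value at $x=0$ is $O(1+n)$. So (A1) holds with $L(y)=C(1+y^1+y^2)$. Under a mixture $\nu$, the two counts have covariance $\mathrm{Var}_\nu(e^x)$, whereas they are independent under every $g_{\phi'}(x',\cdot)$. This gives (A2).

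## Appendix A: Proofs

### A.1 Structure

Section A.2 lists the classical results that we use, and Section A.3 recalls period-doubling renormalization. Section A.4 shows that, below the threshold, a scheme with a diverging rate produces only nearly piecewise constant paths. Section A.5 shows that, above it, an arbitrary path can be written into an attracting cycle. Section A.6 turns these facts into statements about likelihoods. The constant $C$ may change between lines and never depends on $T$ or $l$.

### A.2 Notations and Classical Results

We write $f=f_r$, and $f^n$ for its iterates. The map $f$ is concave, tends to $-\infty$ at both ends of $\mathbb R$, and has its maximum at $c=c_r=-\log r$. One computes

$$f(c)=c+r-1,\qquad f^2(c)=c+2r-1-e^{r-1}.\tag{A.1}$$

For $u\ne c$, let $\hat u$ be the other point with the same image. Let $\psi$ be the inverse of $f$ restricted to $(-\infty,c]$. On that half-line $0\le f'<1$, so $\psi$ does not decrease Lebesgue measure. Also

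$$v-r<\psi(v)<v\qquad(r>1,\ v\le0).\tag{A.2}$$

An *$\varepsilon$-orbit* of a map $h$ is a finite or infinite sequence with $|u_{n+1}-h(u_n)|\le\varepsilon$. It is *closed* if it ends at its starting point. A point is *chain recurrent* if it lies on a closed $\varepsilon$-orbit for every $\varepsilon>0$. Up to time $T$, the scheme (2.2) is an $\varepsilon_l$-orbit of $f_r$, where $\varepsilon_l\to0$ almost surely by uniform continuity of $W$.

The following hold for a continuous self-map $h$ of a compact interval.

* **(F1)** If two non-degenerate compact intervals with disjoint interiors are each mapped over their union, then $h$ has a point of period 3 [4, Chapter II].
* **(F2)** If $h$ has a period that is not a power of 2, then so does every continuous self-map sufficiently close to $h$ in the uniform norm [3].
* **(F3)** If the periodic points of $h$ form a closed set, then every chain recurrent point is periodic [5].

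They apply to $f$, which preserves arbitrarily large compact intervals. With $z=re^u$, the Schwarzian derivative of $f$ is $-z(2+z)/\{2(1-z)^2\}<0$. The theory of such maps ([8, 18] and [14, Chapters II and III]) gives the following for $r>2$.

* **(F4)** If $c$ is periodic, then Lebesgue-almost every orbit converges to the orbit of $c$.
* **(F5)** If $c$ is not periodic but some iterate of $c$ is, then all periodic orbits are repelling and the iterated preimages of $c$ are dense.
* **(F6)** If a non-degenerate interval has pairwise disjoint iterates, then they converge to a periodic orbit.

Singer's theorem [18] also allows a non-repelling cycle whose immediate basin reaches the boundary of the interval. That case is excluded here, because the repelling fixed point $0$ has iterated preimages tending to both $-\infty$ and $+\infty$.

The last fact is elementary. It follows from continuity over finitely many steps, and then contraction near the cycle.

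* **(F7)** Suppose the orbit of $u$ converges to a cycle whose multiplier has modulus less than 1, and let $\delta>0$. For small $\varepsilon$, every $\varepsilon$-orbit with $|u_0-u|\le\varepsilon$ satisfies $|u_n-f^n(u)|\le\delta$ for all $n$.

### A.3 Period Doubling

This construction is classical (see [14]); we include the details that are needed later. Put $F_j=f^{2^j}$ and $I_0=\mathbb R$. At stage $j$ we have a closed interval $I_j$ with the following properties: it is invariant under $u\mapsto\hat u$ and under $F_j$, it contains $c$ in its interior, and $c$ is the only zero of $F_j'$ in $I_j$. For even $j$, the point $c$ is a maximum of $F_j$ on $I_j$. For odd $j$ it is a minimum, and all inequalities between points below are to be reversed.

If $F_j(c)\le c$, we say that $r$ *stops* at stage $j$. Otherwise $F_j$ has a unique fixed point $w_j\in(c,F_j(c))$, and we set $I_{j+1}=[\hat w_j,w_j]\subset\operatorname{int}I_j$. Then

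$$F_j(I_{j+1})=[w_j,F_j(c)],\qquad F_{j+1}(I_{j+1})=[F_j^2(c),w_j].\tag{A.3}$$

If $F_j^2(c)\le\hat w_j$, we say that $r$ *exits* at stage $j$. If $F_j^2(c)>\hat w_j$, we say that $r$ *continues* at stage $j$, and we pass to stage $j+1$. By (A.3), $I_{j+1}$ has the required properties whenever $F_j^2(c)\ge\hat w_j$. The point $w_j$ depends continuously on $r$, so any finite number of the strict inequalities above persist under small changes of $r$.

**Lemma 1.**

*(i) If $r$ stops at stage $j$, every period of $f$ divides $2^j$. If $w_j$ is defined, every periodic orbit whose period does not divide $2^j$ meets $I_{j+1}$.*

*(ii) If $r$ continues at every stage, then $f^n(I_{j+2})\cap I_{j+2}=\emptyset$ for all odd multiples $n$ of $2^j$, and $d_j:=\max_{0\le i<2^j}|f^i(I_j)|\to0$.*

*(iii) The map $f_r$ has a period that is not a power of 2 if and only if $r$ exits at some stage. We have $2<r_\infty<3$, and no $r\le r_\infty$ exits.*

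*Proof.* By (A.1), every $r\le1$ stops at stage 0. Every $r\in(1,2.2]$ has $f^2(c)>c$, and so stops at stage 1. For $r=3$, (A.1) and (A.2) give $f^2(c)<-3<\psi(0)=\hat w_0$, so 3 exits at stage 0.

(i) By induction, a periodic orbit whose period does not divide $2^j$ meets $I_j$. It therefore contains a cycle $O\subset I_j$ of $F_j$ that is not a fixed point. Such a cycle cannot lie in $(-\infty,c]$, where $F_j$ is increasing on $I_j$. If $r$ stops at stage $j$, it would have to lie there. If $w_j$ is defined and $O$ misses $I_{j+1}$, then $F_j(O)=O$ lies below $w_j$, hence below $\hat w_j$, which is again impossible.

(ii) By (A.3), odd iterates of $F_j$ map $I_{j+1}$ into $[w_j,F_j(c)]$. This interval misses $I_{j+2}\subset\operatorname{int}I_{j+1}$, which is the first claim. It follows that $\bigcap_jI_j$ contains no periodic point, so no periodic orbit meets every $I_j$.

Each $f^i(I_{j+1})$ is contained in $f^{i\bmod2^j}(I_j)$. If $d_j\not\to0$, König's lemma gives a nested sequence of these intervals with a non-degenerate intersection $J$. For every $j$, infinitely many iterates of $J$ lie in $I_j$. By the first claim, the iterates of $J$ are pairwise disjoint. By (F6) they converge to a periodic orbit, and that orbit meets every $I_j$. This is a contradiction.

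(iii) If $r$ never exits, all periods are powers of 2, by (i) and the proof of (ii). If $r$ exits at stage $j$, then $F_j^2$ maps each of $[\hat w_j,c]$ and $[c,w_j]$ over their union, so (F1) gives $f$ a period divisible by 3. By (F2) the set of exiting parameters is open, and so it does not contain its infimum $r_\infty$. The bounds follow from the first paragraph. ∎

### A.4 Below the Threshold

Call a sequence *$(B,\delta)$-flat* if it can be cut into at most $B$ blocks of consecutive terms, each of diameter at most $\delta$.

Let $\mathsf U=[-5,1]$. For $r\in[1,3]$ we have $f_r\le0.91$ on $\mathbb R$, $f_r\ge-4.2$ on $\mathsf U$, and $f_r(u)\ge u+0.99$ for $u\le-5$. Hence every $0.05$-orbit enters $\mathsf U$ and stays there, and the entrance time is bounded on bounded sets of starting points.

**Lemma 2.** *For every $\delta>0$ there are $\varepsilon>0$, $B\in\mathbb N$ and a power of two $m$ with the following property. For every $r\in[1,r_\infty]$ and every $\varepsilon$-orbit $(u_n)$ of $f_r$ in $\mathsf U$, the sequence $(u_{im})_{i\ge0}$ is $(B,\delta)$-flat.*

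*Proof.* The property survives decreasing $\varepsilon$, increasing $B$ and doubling $m$. An $\varepsilon/2$-orbit of $f_{r'}$ in $\mathsf U$ is an $\varepsilon$-orbit of $f_r$ when $r'$ is close to $r$. By compactness it is enough to treat a single $r$.

*Step 1.* We prove the property for any continuous $h:\mathsf U\to\mathsf U$ that has finitely many periodic points, all of period dividing $m$. Let $G=h^m$. By (F3), the chain recurrent points of $G$ are its finitely many fixed points. As $\eta\to0$, points on closed $\eta$-orbits of $G$ can accumulate only at chain recurrent points. A step that starts near one fixed point also ends near it. So there is $\eta\in(0,\delta)$ such that all closed $\eta$-orbits of $G$ have diameter at most $\delta/2$.

Cut an $\eta/2$-orbit $(v_i)$ of $G$ into blocks, opening a new block whenever a term is more than $\delta/2$ from the first term of the current block. Suppose two blocks start at indices $a<b$ with $|v_a-v_b|\le\eta/2$. These blocks are not adjacent, so $v_a,\dots,v_{b-1},v_a$ is a closed $\eta$-orbit of diameter greater than $\delta/2$. This is impossible, so there are at most $1+12/\eta$ blocks. For small $\varepsilon$, sampling an $\varepsilon$-orbit of $h$ every $m$ steps gives an $\eta/2$-orbit of $G$.

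*Step 2.* By analyticity, each $F_j$ has finitely many fixed points in $\mathsf U$. If $r$ stops at some stage, Lemma 1(i) and Step 1 finish the proof.

Otherwise $r$ continues at every stage, by Lemma 1(iii). Choose an even $j\ge2$ with $d_j\le\delta/2$. Put $m=2^j$ and $h=\min\{f,f(w_j)\}$. Then $h=f$ outside $\operatorname{int}I_{j+1}$, and $h$ is constant on $I_{j+1}$. By Lemma 1(ii), the $f$-orbit of $w_j$ avoids $\operatorname{int}I_{j+1}$, so it is the only cycle of $h$ that meets $I_{j+1}$. By Lemma 1(i), Step 1 applies to $h$. This handles an $\varepsilon$-orbit of $f$ up to its first visit to $I_{j+1}$.

Since $r$ continues at stages $j-1$ and $j$, we have $F_j(c)\in\operatorname{int}I_j$ and $F_j^2(c)>\hat w_j$. Choose $v\in I_j$ with $v>F_j(c)$ and $F_j(v)>\hat w_j$, and let $D=[\hat w_j,v]$. Then $I_{j+1}\subset D\subset I_j$, and $F_j(D)=[F_j(v),F_j(c)]\subset\operatorname{int}D$.

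For small $\varepsilon$, therefore, $u_n\in D$ implies $u_{n+am}\in D$ for all $a\ge0$. It also implies that $u_{n+am+i}$ is within $\delta/4$ of $f^i(I_j)$ for $0\le i<m$. So, from the first visit to $I_{j+1}$ onwards, the terms whose indices are multiples of $m$ form a single block of diameter at most $\delta$. ∎

Let $\mathsf X=[\kappa_--5,\kappa_++1]$. Given $\delta$, take $B$ from Lemma 2 and define

$$\bar p_\delta(y_{1:T})=\sup\Big\{\prod_{k=1}^Tg_\phi(x_k,y_k):\ \phi\in[\phi_-,\phi_+],\ x_{1:T}\in\mathsf X^T\text{ is }(B,\delta)\text{-flat}\Big\}.$$

**Proposition A.1.** *Assume (A1). Fix $y_{1:T}$ and $\delta>0$, and let $\theta_l\in\Theta_l(r_\infty)$, where $l\to\infty$ along any subsequence.*

*(i) If $\theta_l\to\theta\in\Theta$, then $p^l_{\theta_l}(y_{1:T})\to p_\theta(y_{1:T})$.*

*(ii) If $\alpha_l\to\infty$, then $\limsup_lp^l_{\theta_l}(y_{1:T})\le\bar p_\delta(y_{1:T})$.*

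*Proof.* Drive all schemes by the same $(X_0,W)$.

(i) The noise is additive, the drift is locally Lipschitz, and the solution of (2.1) is global by (A.6) below. Gronwall's lemma gives pathwise convergence on $[0,T]$, and bounded convergence gives the claim.

(ii) By the reverse Fatou lemma, it suffices to show that almost surely $X^l_{1:T}$ lies in $\mathsf X^T$ and is $(B,\delta)$-flat for all large $l$. Put $r_l=\alpha_l\Delta_l$. Passing to a subsequence, we may assume either that $r_l\in[1,r_\infty]$ for all $l$, or that $r_l\to r_0\in[0,1]$.

In the first case, for large $l$ the scheme from step $2^l$ onwards is an $\varepsilon$-orbit in $\mathsf U$, and $m$ divides $2^l$. Lemma 2 applies.

In the second case we show that $X^l_k-\kappa_l\to0$ for $1\le k\le T$. Fix $\eta>0$, let $b=1-e^{-\eta}$, and put

$$\omega(\alpha)=\sup_{0\le s\le t\le T}\big\{\sigma_+|W_t-W_s|-b\alpha(t-s)\big\}.$$

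By uniform continuity, $\omega(\alpha)\to0$ as $\alpha\to\infty$. The drift increment $r_l(1-e^u)$ is at most $r_l$ everywhere, and at most $-br_l$ for $u\ge\eta$. Sum the increments since the last index at which the scheme was at most $\eta$, or since index 0 if there is none. With $t=n\Delta_l\le T$, this gives

$$u_n\le\max\big\{u_0+\sigma_+|W_t|-b\alpha_lt,\ \ \eta+2r_l+\omega(\alpha_l)\big\}.\tag{A.4}$$

In particular $u_n\le K$, for a random $K$ that does not depend on $n$ or $l$. The drift increments are then at least $-r_le^K$, and they are at least $br_l$ for $u\le-\eta$. The same argument gives

$$u_n\ge\min\big\{u_0-\sigma_+|W_t|+b\alpha_lt,\ \ -\eta-(1+e^K)r_l-\omega(\alpha_l)\big\}.$$

As $\eta$ is arbitrary, these bounds settle the case $r_0=0$.

If $r_0\in(0,1]$, then $f_{r_0}$ maps $\mathbb R$ into $(-\infty,c]$, where it is increasing. All its orbits therefore converge to the fixed point 0, whose multiplier is $1-r_0\in[0,1)$. Since $u_n\le K$, the scheme is an $o(1)$-orbit of $f_{r_0}$. We may assume that $\kappa_l$ converges, and then (F7) applies. ∎

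### A.5 Above the Threshold

Call $r_*>2$ a *pivot* if there are a power of two $m$ and compact intervals $I(r)$, defined and continuous for $r\le r_*$ near $r_*$, with the following properties.

* **(P1)** $c_r\in\operatorname{int}I(r)$ and $f_r^m(I(r))\subset I(r)$.
* **(P2)** Some iterate of $F=f_{r_*}^m$ sends $c_{r_*}$ to a repelling fixed point $w$ of $F$.
* **(P3)** For every non-degenerate interval $J\subset I(r_*)$, we have $F^n(J)=I(r_*)$ for all large $n$.

We call $I=I(r_*)$ the interval of the pivot.

**Lemma 3.** *(i) For every $R>r_\infty$ there is a pivot $r_*<\min\{R,3\}$. (ii) Every bounded set is contained in the interval of some pivot.*

*Proof.* (i) By Lemma 1(iii), some parameter below $\min\{R,3\}$ exits, say at stage $j_0$. Let $E$ be the set of parameters that exit at a stage at most $j_0$, and let $r_*=\inf E$.

We claim that $r_*\in E$. It cannot continue through stage $j_0$, and it cannot stop with strict inequality, since both are open conditions that exclude $E$. Suppose it stops at stage $j$ with $F_j(c)=c$. For nearby $r$ we have $|F_j'|\le1/2$ between $c$ and $F_j(c)$. Such an $r$ either stops at stage $j$, or has $F_j^2(c)>c$ and stops at stage $j+1$. This also contradicts $r_*=\inf E$, and the claim follows.

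So $r_*$ exits at some stage $j\le j_0$. By minimality, $F_j^2(c)=\hat w_j$ at $r_*$, and slightly smaller parameters continue at stage $j$. Take $m=2^{j+1}$ and $I(r)=I_{j+1}$, so that (P1) holds. At $r_*$, the map $F$ sends $c$ to $\hat w_j$ and then to its fixed point $w=w_j$. Thus (F5) applies and gives (P2).

Let $J\subset I$ be non-degenerate. By (F5), some iterate of $F$ has a critical point in $J$. As $c$ is the only critical point of $F$ in $I$, some $F^n(J)$ contains $c$. All images from $F^{n+2}(J)$ onwards contain $w$. Repeating the argument, one of them also contains $c$. Since $F([c,w])=I=F(I)$, (P3) follows.

(ii) Let $r_0>2$. At $r_0$ we have $\psi^j(0)\to-\infty$, so $\psi^j(0)<f^2(c)$ for some $j\ge2$. For this $j$ and large $r$, (A.1) and (A.2) give $f^2(c)<-jr<\psi^j(0)$. Hence $f^2(c)=\psi^j(0)<c$ at some $r_*>r_0$.

Take $m=1$, $w=0$ and $I(r)=[f^2(c),f(c)]$. Then (P1) holds, because $f(u)>u$ for $u<0$, and (P2) follows from (F5). As in (i), some image of any non-degenerate $J\subset I$ contains $[c,0]$. The next four images contain, in turn,

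$$[0,f(c)],\qquad[\psi^j(0),0],\qquad[\psi^{j-1}(0),f(c)]\supset[c,f(c)],\qquad I.$$

This is (P3). By (A.1), the endpoints of $I$ tend to $\pm\infty$ as $r_0\to\infty$. ∎

The next lemma writes a prescribed path into the critical orbit. It refines the familiar use of the intermediate value theorem to find superattracting cycles near a parameter with a preperiodic critical point. What matters here is that the spacing $M$ is a power of two and does not depend on the length of the path.

**Lemma 4.** *Let $r_*$ be a pivot with interval $I$, and let $\delta>0$. There are a power of two $M$ and an integer $s\ge1$ with the following property. For every integer $Q>s$ and all $z_s,\dots,z_{Q-1}\in I$, there is $r\in(2,r_*]$ with*

$$f_r^{MQ}(c_r)=c_r,\qquad|f_r^{Mj}(c_r)-z_j|\le\delta\quad(s\le j<Q).$$

*Proof.* Put $\xi_n(r)=f_r^n(c_r)$. Choose a compact interval $H\subset\operatorname{int}I$ that has $c_{r_*}$ in its interior and comes within $\delta/2$ of every point of $I$. Divide $H$ into finitely many closed *cells* of length at most $\delta/2$.

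The fixed point $w$ continues to a fixed point $w(r)$ of $f_r^m$. Choose $\rho>0$ so that, for $r$ near $r_*$, the map $f_r^m$ is uniformly expanding within distance $3\rho$ of $w(r)$. Let $\mathcal J$ consist of the cells, together with those of the intervals $[w-\rho,w]$ and $[w,w+\rho]$ that lie in $I$.

By (P3), there is a power of two $M\ge m$ such that $f_{r_*}^n(J)=I$ for all $J\in\mathcal J$ and all multiples $n\ge M$ of $m$. Choose a non-degenerate interval $\Lambda=[r_1,r_*]\subset(2,r_*]$ so short that the following hold.

* For $r\in\Lambda$ we have $c_r\in H$ and $|w(r)-w|\le\rho$, every point of $I(r)$ is within $\rho$ of $I$, and the expansion above holds.
* For each $J\in\mathcal J$ and each multiple $n$ of $m$ in $[M,2M]$, there are $a,b\in J$ with $f_r^n(a)<\min H$ and $f_r^n(b)>\max H$ for all $r\in\Lambda$.

For such $J$ and $n$, and any interval $\Lambda'\subset\Lambda$, the intermediate value theorem gives

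$$\xi_t(\Lambda')\supset J\quad\Longrightarrow\quad\xi_{t+n}(\Lambda')\supset H.\tag{A.5}$$

We first find $s$ with $\xi_{sM}(\Lambda)\supset H$. Each function $\xi_{(i+1)m}-\xi_{im}$ is analytic on $(0,\infty)$. It is not identically zero, since the critical orbit is strictly decreasing for $r<1$. So there is $r'\in\Lambda$ at which none of these functions vanishes. The sequence $\xi_{im}(r')$ never equals $w(r')$. By expansion, it is more than $3\rho$ from $w(r')$ for infinitely many $i$.

Take such an $i$, large enough that $\xi_{im}(r_*)=w$. The point $\xi_{im}(r')$ is more than $2\rho$ from $w$, and by (P1) it is within $\rho$ of $I$. Hence $\xi_{im}(\Lambda)$ contains one of the intervals $[w-\rho,w]$, $[w,w+\rho]$ that belongs to $\mathcal J$. Apply (A.5), with $n$ chosen so that $im+n$ is a multiple $sM$ of $M$.

Now put $\Lambda_{s-1}=\Lambda$, and suppose $\xi_{jM}(\Lambda_{j-1})\supset H$ for some $s\le j<Q$. Choose a cell $J_j$ all of whose points are within $\delta$ of $z_j$, and a compact interval $\Lambda_j\subset\Lambda_{j-1}$ with $\xi_{jM}(\Lambda_j)=J_j$. By (A.5), $\xi_{(j+1)M}(\Lambda_j)\supset H$. At the end of this induction, $\xi_{QM}(\Lambda_{Q-1})\supset H$. Since $c_r\in H$, the function $\xi_{QM}(r)-c_r$ has a zero in $\Lambda_{Q-1}$, and this zero is the required $r$. ∎

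The scheme must also enter the cycle in the right phase. A direct estimate of this probability would be exponentially small in the period, which is not enough. We use the fact that a population far above capacity crashes and then recovers slowly. A delay of $N$ steps therefore requires an initial log-population only of order $\log N$.

Suppose $f^N(c)=c$. For $j\in\mathbb Z/N\mathbb Z$ define

$$\mathcal B_j=\{u:\ f^n(u)-f^{n+j}(c)\to0\text{ as }n\to\infty\}.$$

**Lemma 5.** *Fix $r_*>2$ and $\kappa$. There is $C$ such that, whenever $r\in(2,r_*]$ and $f_r^N(c_r)=c_r$, every $j$ satisfies*

$$\mathbb P(X_0-\kappa\in\mathcal B_j)\ge\exp\{-C\log^2(N+1)\}.$$

*Proof.* By (F4), the $N$ sets $\mathcal B_i$ cover almost all of $\mathbb R$. So some $\mathcal B_i\cap[-1,0]$ has measure at least $1/N$. Note that $f^{-1}(\mathcal B_i)=\mathcal B_{i-1}$.

Choose $0\le t<N$ with $i-t-1\equiv j$, and set $S=\psi^t(\mathcal B_i\cap[-1,0])$. Then $S\subset\mathcal B_{j+1}\cap[-Nr,0]$ by (A.2), and $S$ has measure at least $1/N$.

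The map $f$ sends $[0,\infty)$ bijectively onto $(-\infty,0]$. Let $S'\subset\mathcal B_j$ be the preimage of $S$ under this branch. For $u\in S'$,

$$(r-1)(e^u-1)\le r(e^u-1)-u\le Nr.$$

Hence $e^u\le1+2N$ and $|f'(u)|\le3r_*N$. So $S'$ is a subset of $[0,\log(1+2N)]$ of measure at least $1/(3r_*N^2)$. On that interval the density of $X_0-\kappa$ is at least $\exp\{-C\log^2(N+1)\}$. ∎

**Proposition A.2.** *Let $r_*$ be a pivot with interval $I$, and fix $\kappa$, $\sigma$ and $\delta>0$. There is $C$ such that, for every $T$ and every $x_{1:T}\in(\kappa+I)^T$, there are rates with $\alpha_l\Delta_l\in(2,r_*]$ and*

$$\liminf_{l\to\infty}\mathbb P\Big(\max_{1\le k\le T}|X^l_k-x_k|\le2\delta\Big)\ge\exp\{-C\log^2(T+1)\}.$$

*Proof.* Take $M$ and $s$ from Lemma 4, and an odd $Q$ with $sT<Q\le sT+2$. For $2^l\ge M$, the residue $b$ of $2^l/M$ modulo $Q$ is invertible. There are finitely many residues, so it suffices to consider the levels that share one value of $b$.

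At most $sT<Q$ residues $j_0$ satisfy $j_0+kb\in\{0,\dots,s-1\}$ modulo $Q$ for some $1\le k\le T$. Choose any other $j_0$. The numbers $j_k=(j_0+kb)\bmod Q$, $1\le k\le T$, are then distinct elements of $\{s,\dots,Q-1\}$. Apply Lemma 4 with $z_{j_k}=x_k-\kappa$ and the remaining targets arbitrary. With the resulting $r$, put $\alpha_l=r2^l$ and $N=MQ$.

We have $k2^l+Mj_0\equiv Mj_k\pmod N$. On the event $\{X_0-\kappa\in\mathcal B_{Mj_0}\}$, (F7) therefore gives $X^l_k-\kappa\to f^{Mj_k}(c)$ almost surely along these levels, for each $k$. This limit is within $\delta$ of $x_k-\kappa$. Since $N\le CT$, Fatou's lemma and Lemma 5 complete the proof. ∎

*Proof of Theorem 3.3.* By Lemma 3(ii), choose a pivot whose interval contains $[-A,A]-\kappa$. Apply Proposition A.2 with $\delta/2$, and take $R=r_*$. ∎

### A.6 Proofs of Theorems 3.1 and 3.2

The process $e^{-X_t+\sigma W_t}$ solves a linear ODE, which gives

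$$e^{-X_t}=e^{-X_0-\alpha t-\sigma W_t}+e^{-\kappa}\int_0^t\alpha\,e^{-\alpha(t-s)-\sigma(W_t-W_s)}\,ds.\tag{A.6}$$

The diffusion is positive recurrent with a positive transition density. In stationarity, $e^{X-\kappa_0}$ is Gamma distributed with shape and rate $2\alpha_0/\sigma_0^2$. Since $\mu$ is absolutely continuous with respect to the stationary law, the ergodic theorem applies to $(X_k,Y_k)$.

Let $q$ be the density of $Y$, and put

$$\ell_0=\max_{x\in\mathsf X,\ \phi}\mathbb E[\log g_\phi(x,Y)],\qquad\ell_q=\mathbb E[\log q(Y)],\qquad\ell_1=\mathbb E[\log g_{\phi_0}(X,Y)].$$

By (A1), these numbers and $\mathbb E[L(Y)]$ are finite, and the maximum is attained. The difference $\ell_q-\ell_0$ is the Kullback-Leibler divergence of $q$ from some $g_\phi(x,\cdot)$. So $\ell_0<\ell_q$ by (A2).

**Lemma 6.** *Assume (A1). Almost surely,*

$$\liminf_{T}\frac1T\log p_{\theta_0}(Y_{1:T})\ge\ell_q,\qquad\limsup_{T}\frac1T\sup_\Theta\log p_\theta(Y_{1:T})\le\ell_1.$$

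*Proof.* The ratio $\prod_kq(Y_k)/p_{\theta_0}(Y_{1:T})$ has mean 1. By Markov's inequality and the Borel-Cantelli lemma, it is eventually at most $T^2$. The ergodic theorem gives the first claim.

For the second, define all the processes $X^\theta$ by (A.6) from a single pair $(X_0,W)$. Let $\Omega_T$ be the event that $|X_0|\le T$ and

$$\sigma_+|W_k-W_s|\le T^{-1}+T^3(k-s)\qquad(k=1,\dots,T,\ \ 0\le s\le k).$$

The formula for the probability that Brownian motion crosses a line gives

$$\mathbb P(\Omega_T^c)\le\mathbb P(|X_0|>T)+2Te^{-2T^2/\sigma_+^2}\le Ce^{-T^2/C}.$$

On $\Omega_T$, for large $T$ and $1\le k\le T$, formula (A.6) yields the following.

* If $\alpha\ge T^4$, the integral is $1+O(1/T)$ and the first term is $O(1/T)$. So $|X_k^\theta-\kappa|\le C/T$.
* For all $\theta$, $|X^\theta_k|\le CT^4$.
* For all $\theta,\theta'$, $|X^\theta_k-X^{\theta'}_k|\le CT^4|\theta-\theta'|$. Indeed, this bounds the change in the logarithm of the first term, of $e^{-\kappa}$, and of the integrand.

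Let $\mathcal N_T$ be a $T^{-5}$-net of $[\alpha_-,T^4]\times\mathsf K$ with at most $CT^{24}$ points. Given $\theta$, replace $\alpha$ by $\min\{\alpha,T^4\}$, and then pass to the nearest point of the net. By (A1) and the three bounds,

$$\sup_\Theta p_\theta(y_{1:T})\le\exp\Big\{\frac CT\sum_{k=1}^TL(y_k)\Big\}\sum_{\theta'\in\mathcal N_T}p_{\theta'}(y_{1:T})+C^Te^{-T^2/C}.$$

At $y_{1:T}=Y_{1:T}$, the exponential factor is almost surely bounded in $T$. Conditioning on the true hidden path shows that each ratio $p_{\theta'}(Y_{1:T})/\prod_kg_{\phi_0}(X_k,Y_k)$ has mean 1. As before, the sum over $\mathcal N_T$ is therefore eventually at most $T^{26}\prod_kg_{\phi_0}(X_k,Y_k)=e^{T\ell_1+o(T)}$. ∎

*Proof of Theorem 3.1.* Take a finite $\delta$-net of $\mathsf X\times[\phi_-,\phi_+]$. In the definition of $\bar p_\delta$, replace the pairs $(x_k,\phi)$ in each block by a single nearby point of the net. By (A1), this changes the logarithm of the product by at most $C\delta\sum_kL(Y_k)$, with $C$ independent of $\delta$. For each point $(x,\phi)$ of the net, the ergodic theorem gives

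$$\max_{n\le T}\Big|\sum_{k\le n}\log g_\phi(x,Y_k)-n\,\mathbb E[\log g_\phi(x,Y)]\Big|=o(T).$$

The number of blocks is bounded independently of $T$. Hence

$$\limsup_T\frac1T\log\bar p_\delta(Y_{1:T})\le\ell_0+C\delta\,\mathbb E[L(Y)].$$

Choose $\delta$ so that the right side is less than $\ell_q$. By Lemma 6, $\bar p_\delta(Y_{1:T})<p_{\theta_0}(Y_{1:T})$ for all large $T$. Fix such a $T$, and omit the data from the notation.

Every $\theta\in\Theta$ lies in $\Theta_l(R)$ for large $l$. Proposition A.1(i) therefore gives

$$\liminf_l\max_{\Theta_l(R)}p^l_\theta\ \ge\ \sup_\Theta p_\theta\ >\ \bar p_\delta.$$

By Proposition A.1(ii), $\alpha_\star^l(R)$ has no subsequence tending to infinity. Along any subsequence on which $\theta_\star^l(R)\to\theta'$, Proposition A.1(i) shows that the maxima converge to $p_{\theta'}$. So $p_{\theta'}=\sup_\Theta p_\theta$, and all the claims follow. ∎

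**Remark 1.** Consider the drift-implicit scheme, in which the increment $r(1-e^{u_n})$ in (2.2) is replaced by $r(1-e^{u_{n+1}})$. Every step that ends above $\eta$ has drift at most $-br$, and every step that ends below $-\eta$ has drift at least $br$. The argument for (A.4) now gives, for every $r$,

$$|u_n|\le\max\{|u_0|+\sigma_+|W_t|-b\alpha t,\ \eta+\omega(\alpha)\}.$$

So Proposition A.1 holds for all sequences $\theta_l\in\Theta$. The proof above then shows that, for large $l$, the supremum over $\Theta$ is attained in a fixed compact set, and that the conclusions of Theorem 3.1 hold with no cap.

*Proof of Theorem 3.2.* Write $g=g_{\phi_0}$. For an interval $J$, put $\ell(J)=\mathbb E[\sup_{x\in J}\log g(x,Y)]$.

Let $r_*$ be a pivot with interval $I$, and let $\kappa\in[\kappa_-,\kappa_+]$. Given the data, apply Proposition A.2 with $\sigma=\sigma_0$ and with $x_k$ a maximizer of $g(\cdot,Y_k)$ on $\kappa+I$. By (A1),

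$$\liminf_l\max_{\Theta_l(r_*)}\log p^l_\theta(Y_{1:T})\ge\sum_{k=1}^T\Big\{\max_{x\in\kappa+I}\log g(x,Y_k)-2\delta L(Y_k)\Big\}-C\log^2(T+1),$$

where $C$ does not depend on the data. Divide by $T$, let $T\to\infty$, and then let $\delta\to0$ along a sequence. Almost surely,

$$\liminf_T\ \liminf_l\ \frac1T\max_{\Theta_l(r_*)}\log p^l_\theta(Y_{1:T})\ge\ell(\kappa+I).\tag{A.7}$$

Suppose that $\ell(\kappa+I)>\ell_1$, and let $R\ge r_*$. Then (A.7) and Lemma 6 give the first inequality in (3.1), with $\gamma=\{\ell(\kappa+I)-\ell_1\}/2$. By Theorem 3.1, the maximum over $\Theta_l(r_\infty)$ converges to the exact maximum. So no maximizer over $\Theta_l(R)$ lies in $\Theta_l(r_\infty)$ once $l$ is large, which is the second inequality. It remains to find a pivot and a value of $\kappa$ with $\ell(\kappa+I)>\ell_1$.

(a) Take $\kappa=\kappa_0$. By Lemma 3(ii) and monotone convergence, $\ell(\kappa+I)$ can be made arbitrarily close to $\ell(\mathbb R)$. Together with (A.7), this proves (3.2).

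Clearly $\ell(\mathbb R)\ge\ell_1$. Equality would force $g(X,Y)=\sup_xg(x,Y)$ almost surely. The pair $(X,Y)$ has a positive density and $g$ is continuous in $x$, so $g(\cdot,y)$ would be constant for almost every $y$. This contradicts (A2). Hence $\ell(\mathbb R)>\ell_1$, and a suitable pivot exists.

(b) Take a pivot $r_*<\min\{R,3\}$ from Lemma 3(i), and put $\kappa=\kappa_0+\log r_*\in[\kappa_-,\kappa_+]$. Then $\kappa_0=\kappa+c_{r_*}$ lies in $\kappa+I$. So the function

$$G(y)=\max_{x\in\kappa+I}\log\frac{g(x,y)}{g(\kappa_0,y)}$$

is non-negative. It is not almost everywhere zero, because (A2) implies that different values of $x$ give different densities. By (A1),

$$\ell(\kappa+I)-\ell_1\ge\int G(y)q(y)\,dy-C\,\mathbb E\big[(1+|X|+e^X)\,|X-\kappa_0|\big].$$

Let $\alpha_0\to\infty$. By the Gamma form of the stationary law, $X\to\kappa_0$ in $L^2$, while $e^X$ stays bounded in $L^2$. So the last term tends to zero. Also $q(y)\to g(\kappa_0,y)$ for every $y$. By Fatou's lemma, the integral has lower limit at least $\int G(y)g(\kappa_0,y)\,dy>0$. Hence $\ell(\kappa+I)>\ell_1$ for all large $\alpha_0$. ∎

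## References

[1] Alvarez, M. & Jasra, A. (2025). Unbiased parameter estimation of partially observed diffusions using diffusion bridges. arXiv:2509.21015.

[2] Awadelkarim, E., Jasra, A. & Ruzayqat, H. (2023). Unbiased parameter estimation for partially observed diffusions. arXiv:2309.10589.

[3] Block, L. (1981). Stability of periodic orbits in the theorem of Šarkovskii. *Proc. Amer. Math. Soc.*, **81**, 333–336.

[4] Block, L. S. & Coppel, W. A. (1992). *Dynamics in One Dimension*. Lecture Notes in Mathematics 1513. Springer: Berlin.

[5] Block, L. & Franke, J. E. (1983). The chain recurrent set for maps of the interval. *Proc. Amer. Math. Soc.*, **87**, 723–727.

[6] Chada, N. K., Jasra, A., Maama, M. & Tempone, R. (2025). Unbiased parameter estimation for Bayesian inverse problems. arXiv:2502.03920.

[7] Creswell, R., Shepherd, K. M., Lambert, B., Mirams, G. R., Lei, C. L., Tavener, S., Robinson, M. & Gavaghan, D. J. (2023). Understanding the impact of numerical solvers on inference for differential equation models. arXiv:2307.00749.

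[8] Guckenheimer, J. (1979). Sensitive dependence to initial conditions for one dimensional maps. *Comm. Math. Phys.*, **70**, 133–160.

[9] Hutzenthaler, M., Jentzen, A. & Kloeden, P. E. (2011). Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proc. R. Soc. A*, **467**, 1563–1576.

[10] Judd, K. (2007). Failure of maximum likelihood methods for chaotic dynamical systems. *Phys. Rev. E*, **75**, 036210.

[11] May, R. M. & Oster, G. F. (1976). Bifurcations and dynamic complexity in simple ecological models. *Amer. Nat.*, **110**, 573–599.

[12] McGoff, K., Mukherjee, S., Nobel, A. & Pillai, N. (2015). Consistency of maximum likelihood estimation for some dynamical systems. *Ann. Statist.*, **43**, 1–29.

[13] McGoff, K. & Nobel, A. B. (2020). Empirical risk minimization and complexity of dynamical models. *Ann. Statist.*, **48**, 2031–2054.

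[14] de Melo, W. & van Strien, S. (1993). *One-Dimensional Dynamics*. Springer: Berlin.

[15] Pedersen, A. R. (1995). Consistency and asymptotic normality of an approximate maximum likelihood estimator for discretely observed diffusion processes. *Bernoulli*, **1**, 257–279.

[16] Piantadosi, S. T. (2018). One parameter is always enough. *AIP Advances*, **8**, 095118.

[17] Rhee, C. H. & Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, **63**, 1026–1043.

[18] Singer, D. (1978). Stable orbits and bifurcation of maps of the interval. *SIAM J. Appl. Math.*, **35**, 260–267.

[19] Yamaguti, M. & Matano, H. (1979). Euler's finite difference scheme and chaos. *Proc. Japan Acad. Ser. A*, **55**, 78–80.
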